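\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\St}{\textnormal{St}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\grad}{\textnormal{grad}\,}
\newcommand{\trac}{\textnormal{Trace}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\Cn}{\|C\|_\infty}

\begin{document}

\begin{center}
{\bf\LARGE Global Optimality of Riemannian Optimization for \\[.2cm] the Projection Robust Wasserstein Distance}

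\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The projection robust Wasserstein (PRW) distance is the largest Wasserstein distance between $k$-dimensional projections of two measures. It is computed in practice by Riemannian ascent, whose known guarantees stop at stationarity. We prove that this approach is globally near-optimal in two regimes. First, for \emph{arbitrary} measures on $n$ points with costs at most one, every local maximum of the entropic objective is within $3\sqrt{\log(n)/k}$ of the squared PRW distance, and even of its convex relaxation. This rate is sharp for all regularization levels simultaneously, while without regularization local maxima can be arbitrarily bad for every $k\le n/2$. For empirical measures, a different regularizer makes the guarantee multiplicative. When $k\gtrsim\log(n)/\epsilon^2$, a Riemannian algorithm finds a global $\epsilon$-optimum in $\widetilde O(n^2d\epsilon^{-2})$ operations. Second, for \emph{fixed} $k$, consider a spiked transport model with Gaussian noise in which the measures differ along every direction of the spike. Riemannian gradient ascent from a random start then recovers the spike and the distance with polynomially many samples and iterations. For whitened data, the value of the convex relaxation on the same samples tends to a constant that does not depend on the signal.
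\end{abstract}

\section{Introduction}
Optimal transport (OT) is a standard way to compare probability measures in machine learning~\citep{PC19}, but its sample complexity grows exponentially with the dimension. \citet{Paty19} and \citet{NR22} proposed to compare the measures in the $k$-dimensional subspace where they differ the most. The resulting \emph{projection robust Wasserstein} (PRW) distance $\PCal_k$ is the value of a nonconvex max-min problem. Its convex relaxation is the \emph{subspace robust Wasserstein} (SRW) distance $\SCal_k\geq\PCal_k$.

\paragraph{Stationary points and the distance.} \citet{Lin20} argued that the nonconvex problem should be solved directly. They added an entropic penalty, introduced Riemannian gradient ascent with Sinkhorn iteration (RGAS), and observed that it can behave better than the relaxation. Their bound of order $\epsilon^{-12}$ for reaching an approximate stationary point was improved to $\epsilon^{-3}$ by \citet{Huang21}; see also \citet{JL23} and \citet{Nietert22}. However, a stationary point need not say anything about $\PCal_k$, whose exact computation is NP-hard already for $k=1$~\citep{Wang25}. The last paper also shows that the relaxation for $k=1$ has a solution of rank $O(\sqrt n)$, which does not control local maxima. At the end of their Section~3, \citet{Lin20} ask how stationary points compare with the global solution of the SRW problem, and suggest that an answer may require structured data. We answer this question for second-order stationary points on arbitrary data, and for the iterates of RGAS on spiked data.

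\paragraph{Landscapes of low-rank problems.} For smooth semidefinite programs with $m$ constraints and generic costs, factorizations of rank about $\sqrt{2m}$ have no spurious local optima~\citep{BVB16}. Closest to our first result is the inequality of \citet{Mei17}: all local maxima of the rank-$k$ MaxCut problem are within a relative gap $O(1/k)$ of the relaxation. We borrow their idea of averaging the second-order condition over many tangent directions. Their objective is linear in the lifted variable, whereas ours is a minimum of exponentially many linear functions, for which the analogous statement is false unless one regularizes. For convex losses of a projector, \citet{GF22} prove local convergence under an eigengap condition. The rate $\sqrt{\log(n)/k}$ is that of \citet{JL84}, so the existence of one good subspace is to be expected; our point is that local ascent cannot stop at a bad one. For Johnson--Lindenstrauss embeddings, \citet{TCT24} exhibit bad local minima of the distortion and avoid them by optimizing over distributions of matrices.

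\paragraph{Hidden subspaces.} \citet{NR22} and \citet{MMG23} study the statistical behavior of global maximizers in spiked models. Our analysis of the iterates draws on two ideas from other problems. \citet{GS19} run gradient descent on an entropy functional for non-Gaussian component analysis, using its monotonicity under Gaussian noise and a moment gap in every hidden direction. \citet{BGJ21} relate the escape time from a random start to the first nonvanishing Hermite coefficient.

\paragraph{Contribution:} Let $\Cn$ be the largest squared distance between an atom of one measure and an atom of the other.
\begin{enumerate}
\item We determine the worst-case quality of local maxima up to a constant factor. With a suitable regularization parameter, every local maximum of the entropic objective has unregularized value at least $\SCal_k^2-3\Cn\sqrt{\log(n)/k}$ (Theorem~\ref{thm:main}). Conversely, for $k\ge2$ and $n\ge4k^2$ there is an instance in which one subspace is a strict local maximum for \emph{every} regularization parameter and misses $\PCal_k^2$ by $\frac1{54}\Cn\min\{1,\sqrt{\log(n)/k}\}$. Without regularization no positive fraction of $\PCal_k^2$ is guaranteed for any $k\le n/2$ (Theorem~\ref{thm:lower}). Thus the entropy, which was introduced for smoothness, also removes the bad local maxima. For empirical measures, a cost-weighted regularizer gives the ratio $1-6\sqrt{\log(n)/k}$, with no dependence on $\Cn$ (Theorem~\ref{thm:power}).

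\item We derive global convergence for $k\gtrsim\Cn^2\log(n)/\epsilon^2$. Exact RGAS converges to a global $\epsilon$-optimum from almost every start (Corollary~\ref{cor:rgas}). A variant with a curvature step reaches one from any start in $\widetilde O(n^2d\Cn^2\epsilon^{-2})$ operations (Theorem~\ref{thm:alg}).

\item We prove that RGAS solves the spiked transport model with isotropic Gaussian noise in polynomial time from a random start, under Assumption~\ref{ass:visible}. Here $k$ is any fixed number at least the dimension of the spike, for instance $k=1$ or $k=2$ (Theorem~\ref{thm:spike}). For whitened data, $\SCal_k^2\to2k$ whatever the signal, as long as $d^2\ll n\le e^{o(d)}$ (Proposition~\ref{prop:blind}). This is a provable advantage of the nonconvex method over its relaxation.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:background} sets up the model and the optimality condition. Section~\ref{sec:landscape} describes the landscape for arbitrary data, Section~\ref{sec:alg} gives the finite-time algorithm, and Section~\ref{sec:spike} treats the spiked model.

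\paragraph{Notation.} The Stiefel manifold is $\St(d,k)=\{U\in\br^{d\times k}:U^\top U=I_k\}$, with $k<d$. Given $U$, we write $E$ for its column span and $P=UU^\top$. For a symmetric matrix $V$, $\Lambda_k(V)$ is the sum of its $k$ largest eigenvalues. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ the Euclidean inner product. The row and column sums of a matrix $\pi$ are $r(\pi)$ and $c(\pi)$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

\section{Projection Robust Wasserstein Distance}\label{sec:background}
This section recalls the two distances and the entropic objective, and defines the points that we analyze.

\subsection{Max-min model and its convex relaxation}
Let $\mu=\sum_ir_i\delta_{x_i}$ and $\nu=\sum_jc_j\delta_{y_j}$ be probability measures on $\br^d$ with positive weights and at most $n\ge2$ atoms each. Let $\Pi$ be the polytope of their couplings. Put $z_{ij}=x_i-y_j$, assume $\Cn=\max_{ij}\|z_{ij}\|^2>0$, and for any nonnegative matrix $\pi$ let $V_\pi=\sum_{ij}\pi_{ij}z_{ij}z_{ij}^\top$. Then
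\[
f(U)=\min_{\pi\in\Pi}\langle UU^\top,V_\pi\rangle,\qquad \PCal_k^2=\max_{U\in\St(d,k)}f(U).
\]
By \citet[Lemma~2 and Theorem~1]{Paty19}, the SRW distance satisfies
\begin{equation}\label{eq:srw}
\SCal_k^2=\min_{\pi\in\Pi}\Lambda_k(V_\pi)=\max_{0\preceq\Omega\preceq I,\ \trac(\Omega)=k}\ \min_{\pi\in\Pi}\langle\Omega,V_\pi\rangle .
\end{equation}
We fix a maximizer $\Omega^\star$, and note that $\langle\Omega^\star,V\rangle\le\Lambda_k(V)$ for every symmetric $V$. Since $f(U)\le\PCal_k^2\le\SCal_k^2$, the inequality $f(U)\ge\SCal_k^2-\epsilon$ implies that $U$ is a global $\epsilon$-optimum.

\subsection{Entropic regularization}
For $\eta\ge0$, define
\[
f_\eta(U)=\min_{\pi\in\Pi}\ \langle UU^\top,V_\pi\rangle+\eta\,\KL(\pi\,\|\,rc^\top).
\]
Up to an additive constant this is the objective of \citet{Lin20}. For $\eta>0$ the minimizer $\pi_\eta(U)$ is unique and positive, and $f_\eta$ is real analytic by the implicit function theorem. Entropic duality~\citep{PC19,Huang21} states that $f_\eta(U)=\max_{\alpha,\beta}G(\alpha,\beta,U)$, where
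\begin{equation}\label{eq:dual}
G(\alpha,\beta,U)=\langle r,\alpha\rangle+\langle c,\beta\rangle-\eta\log\sum_{ij}r_ic_j\exp\Big(\frac{\alpha_i+\beta_j-\|U^\top z_{ij}\|^2}{\eta}\Big).
\end{equation}
Normalizing the summands in Eq.~\eqref{eq:dual} to total mass one gives a matrix $\pi(\alpha,\beta,U)$. It equals $\pi_\eta(U)$ when $(\alpha,\beta)$ is optimal.

\begin{lemma}\label{lem:bias}
We have $f\le f_\eta\le f+\eta\log n$. If the atoms of $\mu$ can be divided into $N$ groups of diameter at most $\rho$, then $f_\eta\le f+\eta\log N+2\rho\Cn^{1/2}$.
\end{lemma}
\begin{proof}
The penalty is $\eta$ times the mutual information of $\pi$, so it is nonnegative. Draw $(x,y)$ from an optimal plan for $f(U)$, and resample $x$ from $\mu$ conditioned on its group. The new coupling has mutual information at most $\log N$, and the cost changes by at most $2\rho\Cn^{1/2}$. Singleton groups give the first claim.
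\end{proof}

\subsection{Optimality condition}
\begin{definition}
A point $U\in\St(d,k)$ is a \emph{second-order point} of a function $g$ if every smooth curve $U(t)$ in $\St(d,k)$ with $U(0)=U$ satisfies $\limsup_{t\to0}t^{-2}(g(U(t))-g(U))\le0$.
\end{definition}
Local maxima are second-order points. For smooth $g$ the definition says that the Riemannian gradient vanishes and the Riemannian Hessian is negative semidefinite. The property passes from $g$ to any function that lies below $g$ and agrees with it at $U$. Our objectives depend only on the subspace $E$, and strict local maxima are understood as subspaces.

All our arguments use one kind of curve. Let $u_1,\dots,u_m\in E$ and $w_1,\dots,w_m\in E^\perp$ be orthonormal. \emph{Rotating $(u_l)$ toward $(w_l)$ by the angle $t$} replaces each $u_l$ by $u_l\cos t+w_l\sin t$, and fixes the part of $E$ orthogonal to the $u_l$. It changes $\|U^\top z\|^2$ by
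\begin{equation}\label{eq:rot}
\Delta(z)=\sin(2t)\sum_{l=1}^m(u_l^\top z)(w_l^\top z)+\sin^2(t)\sum_{l=1}^m\big((w_l^\top z)^2-(u_l^\top z)^2\big).
\end{equation}
The two projectors differ by at most $|\sin t|$ in norm, so $|\Delta(z)|\le|\sin t|\,\|z\|^2$.

\section{Second-Order Stationarity meets Regularization}\label{sec:landscape}
At a stationary point of $f_\eta$, the subspace $E$ is spanned by $k$ eigenvectors of $V_\pi$. If they were the top ones, Eq.~\eqref{eq:srw} would give $\SCal_k^2\le f_\eta(U)$. Otherwise one would like to rotate toward better eigenvectors, but the plan reacts to the rotation and can cancel the gain. We show that regularization limits this reaction, and that it is spread over $k$ directions.

\subsection{Technical lemmas}
\begin{lemma}\label{lem:second}
Let $U$ be a second-order point of $U\mapsto-\sum_{ij}\psi_{ij}(\|U^\top z_{ij}\|^2)$, where each $\psi_{ij}$ is smooth and nonincreasing. Let $\omega_{ij}=-\psi_{ij}'$ and $\kappa_{ij}=\psi_{ij}''$, evaluated at $\|U^\top z_{ij}\|^2$. Then $E$ is invariant under $V_\omega$, and all unit vectors $u\in E$, $w\in E^\perp$ satisfy
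\[
w^\top V_\omega w-u^\top V_\omega u\ \le\ 2\sum_{ij}\kappa_{ij}(u^\top z_{ij})^2(w^\top z_{ij})^2 .
\]
\end{lemma}
\begin{proof}
Rotate $u$ toward $w$. By Eq.~\eqref{eq:rot}, the function changes by
\[
2t\,u^\top V_\omega w+t^2\Big(w^\top V_\omega w-u^\top V_\omega u-2\sum_{ij}\kappa_{ij}(u^\top z_{ij})^2(w^\top z_{ij})^2\Big)+O(t^3).
\]
The first coefficient must vanish and the second must be nonpositive.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $V\succeq0$ and $D=PVP+(I-P)V(I-P)$. There are $m\ge0$ and orthonormal vectors $u_1,\dots,u_m\in E$ and $w_1,\dots,w_m\in E^\perp$ such that
\[
\Lambda_k(D)-\langle P,V\rangle=\sum_{l=1}^m(w_l^\top Vw_l-u_l^\top Vu_l),\qquad \sum_{l=1}^mu_l^\top Vu_l\le\frac mk\langle P,V\rangle .
\]
\end{lemma}
\begin{proof}
Diagonalize $D$ separately on $E$ and $E^\perp$. For some $m$, its $k$ largest eigenvalues are obtained from those on $E$ by exchanging the $m$ smallest for the $m$ largest on $E^\perp$. Take the corresponding eigenvectors.
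\end{proof}

The next lemma produces local maxima. It shows that the reaction of the plan, bounded in Lemma~\ref{lem:second}, does occur.

\begin{lemma}\label{lem:trap}
Let $X,Y\in\br^k$ and $W\in\br^m$ be finitely supported, where $W$ is independent of $X$, centered, and has covariance $\sigma^2I_m\succ0$. Let $\mu$ and $\nu$ be the laws of $(X,W)$ and $(Y,0)$, and let $U_0$ span $\br^k\times\{0\}$. Fix $\eta\ge0$, couple $X$ and $Y$ optimally for the $\eta$-regularized problem in $\br^k$, and put $R=Y-\EE[Y\mid X]$. Suppose that $\EE(X-Y)(X-Y)^\top$ and $\EE RR^\top$ are diagonal, with entries $\lambda_l$ and $v_l>0$. If $\eta=0$, or if
\begin{equation}\label{eq:trap}
\sigma^2-\lambda_l<2\sigma^2v_l/\eta\qquad\text{for all }l,
\end{equation}
then $U_0$ is a strict local maximum of $f_\eta$.
\end{lemma}
\begin{proof}
Let $\pi$ be the plan in which $W$ is independent of $(X,Y)$. It is optimal at $U_0$, because the cost there ignores $W$ and discarding $W$ cannot increase mutual information. Every nearby subspace is the graph of a small matrix $K\in\br^{m\times k}$; call its basis $U_K$. The projected cost there is
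\[
\|X-Y\|^2+2W^\top K(X-Y)+\|K^\top W\|^2-\|K(X-Y)\|^2+O(\|K\|^3).
\]
Let $\phi=W^\top KR$, and let $q=\EE\phi^2=\sigma^2\sum_lv_l\|K_l\|^2$, where $K_l$ are the columns of $K$. We have $\EE[\phi\mid X,W]=\EE[\phi\mid X,Y]=0$. Hence, for fixed $t>0$ and small $K$, the plan $(1+t\phi)\pi$ lies in $\Pi$ and has the same law of $(X,Y)$ as $\pi$. The density of $\pi$ with respect to $rc^\top$ depends only on $(X,Y)$. So the mutual information increases by $\KL((1+t\phi)\pi\,\|\,\pi)=t^2q/2+O(\|K\|^3)$. Also $\EE[\phi\,W^\top K(X-Y)]=-q$. Using this plan at $U_K$ gives
\[
f_\eta(U_K)-f_\eta(U_0)\le\sum_l(\sigma^2-\lambda_l)\|K_l\|^2-2tq+\eta t^2q/2+O(\|K\|^3).
\]
The quadratic part is negative definite for $t=2/\eta$ if $\eta>0$, and for large $t$ if $\eta=0$.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $\eta>0$. For all $\mu$, $\nu$ and $k$, every second-order point $U$ of $f_\eta$ satisfies
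\begin{equation}\label{eq:main}
\SCal_k^2\le\Big(1+\frac{2\Cn}{\eta k}\Big)f_\eta(U)\qquad\text{and}\qquad \SCal_k^2\le f_\eta(U)+\frac{2\Cn^2}{\eta k}.
\end{equation}
In particular, if $\eta=\Cn\sqrt{2/(k\log n)}$, then
\[
\SCal_k^2-3\Cn\sqrt{\frac{\log n}{k}}\ \le\ f(U)\ \le\ \PCal_k^2\ \le\ \SCal_k^2 .
\]
\end{theorem}
\begin{proof}
Let $\pi=\pi_\eta(U)$ and $V=V_\pi$. Freeze the optimal $(\alpha,\beta)$ in Eq.~\eqref{eq:dual} and use $-\log y\ge1-y$. For every $U'$ this gives
\[
f_\eta(U')\ge f_\eta(U)+\eta-\sum_{ij}\eta\pi_{ij}\exp\Big(\frac{\|U^\top z_{ij}\|^2-\|U'^\top z_{ij}\|^2}{\eta}\Big),
\]
with equality at $U'=U$. So Lemma~\ref{lem:second} applies with $\omega=\pi$ and $\kappa=\pi/\eta$. In particular $D=V$ in Lemma~\ref{lem:exchange}. If $m\ge1$, we sum the inequality of Lemma~\ref{lem:second} over all $m^2$ pairs $(u_l,w_{l'})$ and obtain
\[
m\big(\Lambda_k(V)-\langle P,V\rangle\big)\le\frac2\eta\sum_{ij}\pi_{ij}\Big(\sum_l(u_l^\top z_{ij})^2\Big)\Big(\sum_l(w_l^\top z_{ij})^2\Big)\le\frac{2\Cn}{\eta}\cdot\frac mk\langle P,V\rangle .
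\]
Thus $\Lambda_k(V)\le(1+2\Cn/(\eta k))\langle P,V\rangle$, and this is also true if $m=0$. Eq.~\eqref{eq:main} follows because $\SCal_k^2\le\Lambda_k(V)$ and $\langle P,V\rangle\le\min\{f_\eta(U),\Cn\}$. Lemma~\ref{lem:bias} and $2\sqrt2<3$ give the last claim.
\end{proof}

With the polar or QR retraction, one iteration of RGAS with a plan $\pi_t$ takes the form
\begin{equation}\label{eq:rgas}
U_{t+1}=\text{an orthonormal basis of the span of }\ U_t+2\gamma(I-U_tU_t^\top)V_{\pi_t}U_t .
\end{equation}

\begin{corollary}\label{cor:rgas}
Let $\eta=\epsilon/(2\log n)$ and $k\ge8\Cn^2\log(n)/\epsilon^2$. Run Eq.~\eqref{eq:rgas} with $\pi_t=\pi_\eta(U_t)$ and a sufficiently small constant $\gamma>0$. For almost every $U_0$, the subspaces converge and $\lim_tf(U_t)\ge\SCal_k^2-\epsilon$.
\end{corollary}
\begin{proof}
The iteration is gradient ascent on an analytic function on the compact Grassmannian. For small $\gamma$, the step has length at most $\gamma\|\grad f_\eta\|_F$ and increases $f_\eta$ by at least $\gamma\|\grad f_\eta\|_F^2/2$. We argue as in \citet{AMA05}. Let $h_t$ be the gap between $f_\eta(U_t)$ and its limit. The {\L}ojasiewicz inequality gives $h_t^{\vartheta}=O(\|\grad f_\eta(U_t)\|_F)$ for some $\vartheta\in(0,1)$ and all large $t$. So the step lengths are $O(h_t^{1-\vartheta}-h_{t+1}^{1-\vartheta})$, and the subspaces converge to a critical point.

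For small $\gamma$ the iteration map has an invertible differential everywhere. For such a map, the starting points attracted to fixed points with an eigenvalue of modulus above one form a null set~\citep[Theorem~2]{Lee19}. At a critical point the differential is $I+\gamma\,\mathrm{Hess}f_\eta$. Hence the limit is a second-order point for almost every start, and Eq.~\eqref{eq:main} and Lemma~\ref{lem:bias} apply.
\end{proof}

\begin{remark}
The number of atoms enters only through Lemma~\ref{lem:bias}. Suppose that for every $\rho\le\Cn^{1/2}$, one of the two supports can be covered by $(A\Cn^{1/2}/\rho)^m$ sets of diameter $\rho$, as for a Lipschitz generator on a bounded $m$-dimensional latent space. Then $k$ of order $m\Cn^2\epsilon^{-2}\log(2A\Cn/\epsilon)$ suffices, regardless of $n$, $d$ and the other measure.
\end{remark}

We next show that Theorem~\ref{thm:main} needs the regularization, and that no tuning of $\eta$ improves its rate.

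\begin{theorem}\label{thm:lower}
\textnormal{(i)} For every $k\ge1$ and $\sigma>0$, there are measures with at most $2k$ atoms and a point $U_0$ such that $\Cn=1+\sigma^2$, $\PCal_k^2\ge\sigma^2$, and $U_0$ is a strict local maximum of $f_\eta$ with $f_\eta(U_0)=1$ for all $\eta\in[0,2/k]$.

\textnormal{(ii)} For every $k\ge2$ and $n\ge4k^2$, there are measures with at most $n$ atoms and a point $U_0$ that is a strict local maximum of $f_\eta$ for all $\eta\ge0$ and satisfies
\[
f(U_0)\le\PCal_k^2-\frac{\Cn}{54}\min\Big\{1,\sqrt{\frac{\log n}{k}}\Big\}.
\]
\end{theorem}
\begin{proof}
(i) In Lemma~\ref{lem:trap}, let $X=0$, let $Y$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$, and let $W$ be uniform on $\{\pm\sigma\}\subset\br$. Then $\lambda_l=v_l=1/k$, so Eq.~\eqref{eq:trap} holds for $0<\eta\le2/k$. Any coordinate subspace containing the last axis has value at least $\sigma^2$.

(ii) Let $W$ be uniform on $\{\pm\sqrt k\,e_l\}\subset\br^k$, so that $\sigma=1$. Split the $k$ coordinates of $X$ and $Y$ into $B\le k/2$ independent blocks of sizes $\lfloor k/B\rfloor$ or $\lceil k/B\rceil$. In a block of size $b\ge2$, put
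\[
h=\tfrac12\sqrt{\log b},\qquad a=\sqrt{b/2}.
\]
In this block let $X$ be uniform on $\{\pm he_p\}$, and let $Y$ be uniform on $\{a(\pm e_p\pm e_q):p<q\}$.

\emph{Local maximality.} Signed permutations within the blocks preserve inner products and act transitively on both supports. So for $\eta>0$ the Gibbs weights $\exp(2\langle x,y\rangle/\eta)$ have uniform marginals, and they define the optimal coupling. For $\eta=0$ we take its limit. This coupling is a product over blocks. Within a block, put $\xi=2ha/\eta$. The coordinate $Y_p$ takes each of the values $\pm a$ with probability $1/b$, and is zero otherwise. Hence
\[
\EE[Y\mid X=\pm he_p]=\pm Me_p,\qquad M=\frac{2a\sinh\xi}{b-2+2\cosh\xi}\le a,
\]
with $M=a$ when $\eta=0$. By symmetry, the two matrices in Lemma~\ref{lem:trap} are diagonal. Their entries in this block are
\[
\lambda=1+\frac{h^2-2hM}{b},\qquad v=1-\frac{M^2}{b}\ge\frac12 .
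\]
For $\eta>0$ we claim that $M\le a\xi/(2h^2)$. This is clear if $\xi\ge2h^2$. Otherwise $\sinh\xi\le\xi\cosh(2h^2)\le\xi\sqrt b$, so $M\le2a\xi/\sqrt b$, and the claim follows from $\log b\le\sqrt b$. Therefore
\[
1-\lambda<\frac{2hM}{b}\le\frac{a\xi}{hb}=\frac1\eta\le\frac{2v}{\eta}.
\]
This is Eq.~\eqref{eq:trap}, so $U_0$ is a strict local maximum for every $\eta\ge0$.

\emph{The gap.} The subspace $\{0\}\times\br^k$ gives $\PCal_k^2\ge k$. Since $\log(b)/b\le1/e$, summing over blocks gives $\Cn\le k+\sum(\sqrt b+h)^2\le3k$ and
\begin{equation}\label{eq:gap}
k-f(U_0)=\sum(2ha-h^2)\ge\frac12\sum b\sqrt{\frac{\log b}{b}} .
\end{equation}
The measures have $2k\prod2b$ and $\prod2b(b-1)$ atoms. Both numbers are at most $2k(k/B)^{5B}$, and at most $4k^2$ when $B=1$. Choose the largest $B\le k/2$ for which both are at most $n$. If $B=\lfloor k/2\rfloor$, then $b\in\{2,3\}$ and the gap is at least $k/4$. Otherwise $B+1$ is not admissible, so $n\le\sqrt n\,(k/B)^{10B}$, that is, $\log n\le20B\log(k/B)$. As $\sqrt{k/B}\le b\le2k/B$, every block then has $\log(b)/b\ge\log(n)/(80k)$. By Eq.~\eqref{eq:gap} the gap is at least $\frac{k}{18}\sqrt{\log(n)/k}$. It remains to use $k\ge\Cn/3$.
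\end{proof}

\begin{remark}
At $\eta=2/k$, part (i) gives $\PCal_k^2/f_\eta(U_0)\ge2\Cn/(\eta k)-1$. So the constant $2$ in the first inequality of Eq.~\eqref{eq:main} is optimal for every $k$.
\end{remark}

The error in Theorem~\ref{thm:main} is measured against $\Cn$, which may be much larger than $\PCal_k^2$. A penalty weighted by the projected cost removes this dependence. Let $\mu$ and $\nu$ be empirical measures, so that $r_i=c_j=1/n$, with repeated points allowed. For $\delta>0$ and an arbitrarily small $\zeta>0$, define
\[
g_{\delta,\zeta}(U)=\min_{\pi\in\Pi}\ \sum_{ij}\pi_{ij}(n\pi_{ij})^\delta\big(\|U^\top z_{ij}\|^2+\zeta\big).
\]
The inner problem is still convex.

\begin{theorem}\label{thm:power}
Every second-order point $U$ of $g_{\delta,\zeta}$ satisfies
\[
f(U)+\zeta\ \ge\ \Big(1-\frac{2(1+1/\delta)}{k}\Big)\frac{n^{-2\delta}}{1+\delta}\ \SCal_k^2 .
\]
For $n\ge3$ and $\delta=(k\log n)^{-1/2}$, this gives $f(U)+\zeta\ge(1-6\sqrt{\log(n)/k})\SCal_k^2$. For any $k\ge3$ and $\delta=4/(k-2)$, it gives $f(U)+\zeta\ge\frac1{30}n^{-8/(k-2)}\SCal_k^2$.
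\end{theorem}
\begin{proof}
We may assume that the first factor is positive. Let $\pi$ be the minimizer at $U$, and put $\omega_{ij}=\pi_{ij}(n\pi_{ij})^\delta$, $V=V_\omega$ and $s_{ij}=\|U^\top z_{ij}\|^2+\zeta$. The Lagrange multipliers satisfy $\alpha_i+\beta_j\le(1+\delta)(n\pi_{ij})^\delta s_{ij}$, with equality if $\pi_{ij}>0$. Consequently, for every $s>0$,
\[
\min_{p\ge0}\ \big\{p(np)^\delta s-(\alpha_i+\beta_j)p\big\}=-\delta\,\omega_{ij}s_{ij}(s_{ij}/s)^{1/\delta}.
\]
Weak duality gives
\[
g_{\delta,\zeta}(U')\ge\langle r,\alpha\rangle+\langle c,\beta\rangle-\sum_{ij}\delta\,\omega_{ij}s_{ij}\Big(\frac{s_{ij}}{\|U'^\top z_{ij}\|^2+\zeta}\Big)^{1/\delta},
\]
with equality at $U'=U$. So Lemma~\ref{lem:second} applies with this $\omega$ and with $\kappa_{ij}=(1+1/\delta)\omega_{ij}/s_{ij}$.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $V$ on $E$. Let $\lambda$ be its largest eigenvalue on $E^\perp$, with unit eigenvector $w$. Summing the inequality of Lemma~\ref{lem:second} over an eigenbasis of $E$ gives
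\[
\sum_{l=1}^k(\lambda-\lambda_l)_+\le2(1+1/\delta)\sum_{ij}\omega_{ij}\frac{\|U^\top z_{ij}\|^2}{s_{ij}}(w^\top z_{ij})^2\le2(1+1/\delta)\lambda .
\]
The number $M=\sum_l\max\{\lambda_l,\lambda\}$ is at least $k\lambda$ and at least $\Lambda_k(V)$. Moreover $\langle P,V\rangle=M-\sum_l(\lambda-\lambda_l)_+$. Since all plans have entries at most $1/n$, we conclude that
\begin{equation}\label{eq:power}
f(U)+\zeta\ge g_{\delta,\zeta}(U)\ge\langle P,V\rangle\ge\Big(1-\frac{2(1+1/\delta)}{k}\Big)\Lambda_k(V).
\end{equation}

It remains to bound $\Lambda_k(V)$, although $\omega$ is not a coupling. By Birkhoff's theorem, $n\pi$ is the mean of a random permutation matrix. That matrix uses an entry with $n\pi_{ij}\le t$ with probability at most $n^2t$. Every permutation has average cost at least $\SCal_k^2$ under $\Omega^\star$. Hence
\[
\sum_{ij:\,n\pi_{ij}>t}\pi_{ij}\,z_{ij}^\top\Omega^\star z_{ij}\ge(1-n^2t)\,\SCal_k^2 .
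\]
Integrating against $\delta t^{\delta-1}dt$ over $(0,n^{-2})$ yields $\Lambda_k(V)\ge\langle\Omega^\star,V\rangle\ge n^{-2\delta}\SCal_k^2/(1+\delta)$. Together with Eq.~\eqref{eq:power}, this proves the inequality.

For the first choice of $\delta$ we may assume $k>36\log n$, and the factor is then at least $1-2/k-4\sqrt{\log(n)/k}-\delta\ge1-6\sqrt{\log(n)/k}$. For the second choice it equals $\frac{(k-2)^2}{2k(k+2)}n^{-8/(k-2)}$.
\end{proof}

\section{Riemannian Rotation meets Sinkhorn Iteration}\label{sec:alg}
Corollary~\ref{cor:rgas} is asymptotic and uses exact plans. We now turn the proof of Theorem~\ref{thm:main} into a finite-time method.

\subsection{Algorithmic scheme}
As in \citet{Huang21}, we maximize the function $G$ of Eq.~\eqref{eq:dual} jointly in $(\alpha,\beta,U)$. As in \citet{Mei17}, we combine gradient steps with curvature steps. Algorithm~\ref{alg:main} tries four moves and keeps the best one. Each move reduces one of four terms that together bound the distance to the global optimum.

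\begin{algorithm}[!t]
\caption{Riemannian Rotation Ascent with Sinkhorn Iteration}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mu,\nu$ rescaled so that $\Cn=1$, any $U\in\St(d,k)$, $\eta\in(0,1/2]$ and $T$.
\STATE \textbf{Initialize:} $\alpha\leftarrow0$ and $\beta\leftarrow0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Set $\pi\leftarrow\pi(\alpha,\beta,U)$ and $V\leftarrow V_\pi$. Form four candidates from the current $(\alpha,\beta,U)$:
\STATE (a) Add $\eta\log(r_i/r(\pi)_i)$ to each $\alpha_i$.
\STATE (b) Add $\eta\log(c_j/c(\pi)_j)$ to each $\beta_j$.
\STATE (c) Take the SVD $(I-P)VP=\sum_l\sigma_lw_lu_l^\top$ with $\sigma_l>0$. Rotate $(u_l)$ toward $(w_l)$ by $\arcsin(\eta^2)$.
\STATE (d) Take $(u_l)$ and $(w_l)$ from Lemma~\ref{lem:exchange}. Rotate $(u_l)$ by $\arcsin(\eta)$ toward a uniformly random orthonormal basis of the span of the $w_l$.
\STATE Move to the candidate with the largest value of $G$.
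\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
\begin{theorem}\label{thm:alg}
When $\Cn=1$, the output $U_T$ of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:alg}
\EE\big[\SCal_k^2-f(U_T)\big]\le e^{-\eta^2T/4}+\eta(4+\log n)+\frac4{\eta k}.
\end{equation}
In general, if $0<\epsilon\le\Cn$ and $k\ge36(4+\log n)\Cn^2/\epsilon^2$, the algorithm achieves $\EE[\SCal_k^2-f(U_T)]\le\epsilon$ in $\widetilde O(n^2d\Cn^2\epsilon^{-2})$ arithmetic operations.
\end{theorem}
\begin{proof}
Fix an iteration. With $D$ as in Lemma~\ref{lem:exchange}, put
\[
e_a=\|r-r(\pi)\|_1,\quad e_b=\|c-c(\pi)\|_1,\quad e_c=\sum_l\sigma_l,\quad e_d=\Lambda_k(D)-\langle P,V\rangle .
\]
We first show that
\begin{equation}\label{eq:cert}
\SCal_k^2-G\le e_a+e_b+e_c+e_d .
\end{equation}
Move (a) sets $\alpha_i$ to a constant minus $\eta\log\sum_jc_j\exp((\beta_j-\|U^\top z_{ij}\|^2)/\eta)$, and all costs lie in $[0,1]$. So the entries of $\alpha$ always differ by at most one, and the same holds for $\beta$. The definition of $\pi$ gives
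\[
G=\langle r-r(\pi),\alpha\rangle+\langle c-c(\pi),\beta\rangle+\langle P,V\rangle+\eta\,\KL(\pi\,\|\,rc^\top)\ge\langle P,V\rangle-\tfrac12(e_a+e_b).
\]
By linear programming duality, $\SCal_k^2=\langle r,\alpha^\star\rangle+\langle c,\beta^\star\rangle$ for some potentials with $\alpha_i^\star+\beta_j^\star\le z_{ij}^\top\Omega^\star z_{ij}$. Each row and column has a tight constraint, so the entries of $\alpha^\star$, and those of $\beta^\star$, also differ by at most one. Summing the constraints against $\pi$ gives $\SCal_k^2\le\Lambda_k(V)+\frac12(e_a+e_b)$. Finally, the nonzero eigenvalues of $V-D$ are $\pm\sigma_l$, so $\Lambda_k(V)\le\Lambda_k(D)+e_c$. This proves Eq.~\eqref{eq:cert}.

We next bound the gain of each move. As in \citet{AWR17}, Pinsker's inequality shows that move (a) increases $G$ by
\[
\eta\,\KL(r\,\|\,r(\pi))\ge\eta e_a^2/2\ge\eta^2(e_a-\eta/2).
\]
Move (b) is symmetric. A rotation with $\sin t\le\eta$ has $|\Delta(z_{ij})|\le\eta$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, it increases $G$ by
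\[
-\eta\log\EE_\pi e^{-\Delta/\eta}\ge\EE_\pi\Delta-\eta^{-1}\EE_\pi\Delta^2 .
\]
For move (c), Eq.~\eqref{eq:rot} gives $\EE_\pi\Delta\ge\eta^2e_c-\eta^4$ and $\EE_\pi\Delta^2\le\eta^4$. Its gain is therefore at least $\eta^2(e_c-2\eta)$.

For move (d) with $m\ge1$, average over the random basis. The first sum in Eq.~\eqref{eq:rot} has mean zero and second moment $m^{-1}\sum_l(u_l^\top z)^2\sum_l(w_l^\top z)^2$. The second sum is not random. By Lemma~\ref{lem:exchange}, $\EE_\pi\Delta$ has mean $\eta^2e_d$, and $\EE_\pi\Delta^2$ has mean at most $4\eta^2/k+\eta^4$. So the expected gain is at least $\eta^2(e_d-\eta-4/(\eta k))$. This bound is also valid for $m=0$.

The best move gains at least the average of the four. Let $H_t=\SCal_k^2-G_t-4\eta-4/(\eta k)$, where $G_t$ is the value after $t$ iterations. Eq.~\eqref{eq:cert} gives $\EE H_{t+1}\le(1-\eta^2/4)\EE H_t$, and $H_0\le1$ because $G_0\ge0$. Since $f(U_T)\ge G_T-\eta\log n$ by Lemma~\ref{lem:bias}, Eq.~\eqref{eq:alg} follows.

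After rescaling, take $\eta=\epsilon/(3(4+\log n))$ and $T=\lceil4\eta^{-2}\log(3/\epsilon)\rceil$. Expanding $z_{ij}z_{ij}^\top$ expresses $V_\pi$ through matrix products, so one iteration costs $O(n^2d+d^3)$, with eigendecompositions counted at cubic cost. The $z_{ij}$ span at most $2n$ dimensions. If their span has dimension at most $k$, any subspace containing it attains $\SCal_k^2$. Otherwise we work inside the span, which leaves $\SCal_k$ unchanged and makes the cost $O(n^2d)$ per iteration.
\end{proof}

\section{Riemannian Gradient meets the Spiked Transport Model}\label{sec:spike}
For $k\gg\log n$ the two distances nearly agree, so any substantial advantage of PRW over SRW must appear at smaller $k$. There Theorem~\ref{thm:lower} shows that the landscape can be bad for unstructured data. We turn to the spiked model of \citet{NR22}, with isotropic Gaussian noise.

Fix $1\le\ell\le k$ and bounded random vectors $X,Y\in\br^\ell$. For $d\ge k+\ell$, identify $\br^\ell$ with an unknown subspace $E_\star\subset\br^d$, and let $Z$ be an independent standard Gaussian vector in $E_\star^\perp$. Let $\mu_\star$ and $\nu_\star$ be the laws of $X+Z$ and $Y+Z$. In this section $\mu$ and $\nu$ are the empirical measures of $n$ independent samples from each, and $f$, $\PCal_k$, $\SCal_k$ refer to them. The population objective is
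\[
F(U)=\WCal_2^2\big(U^\top(X+Z),\,U^\top(Y+Z)\big),
\]
where $\WCal_2$ is the 2-Wasserstein distance between laws. Using the same $Z$ on both sides shows that $F\le\WCal_2^2(X,Y)$. Equality holds when $E\supseteq E_\star$.

\begin{assumption}\label{ass:visible}
There is an integer $s$ such that, for every unit vector $v\in\br^\ell$, the variables $v^\top X$ and $v^\top Y$ differ in some moment of order at most $s$.
\end{assumption}

By compactness of the sphere, this holds as soon as $v^\top X$ and $v^\top Y$ have different laws for every unit $v$. For $\ell=1$ it says only that $\mu_\star\ne\nu_\star$. Means and covariances may coincide, in which case they carry no information about $E_\star$ for whitened data.

We fix a failure probability $p\in(0,1)$. Below, $L$ denotes a large constant that may change from line to line. Both $L$ and the constants in $O(\cdot)$ depend only on $X,Y,k,s,p$.

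\subsection{Technical lemmas}
Let $\theta_1,\dots,\theta_\ell\in[0,\pi/2]$ be the principal angles between $E_\star$ and $E$. There are an orthonormal basis $v_1,\dots,v_\ell$ of $E_\star$ and orthonormal $w_1,\dots,w_k\in E_\star^\perp$ such that $E$ has the basis
\[
u_i=v_i\cos\theta_i+w_i\sin\theta_i\quad(i\le\ell),\qquad u_i=w_i\quad(i>\ell).
\]
For $i\le\ell$, put $u_i'=v_i\sin\theta_i-w_i\cos\theta_i\in E^\perp$. Rotating $u_i$ toward $u_i'$ by $t$ replaces $\theta_i$ by $\theta_i-t$. The first lemma shows that $F$ is monotone in each angle separately.

\begin{lemma}\label{lem:mono}
If $U'$ is obtained by this rotation and $0<t\le\theta_i/2$, then
\[
F(U')-F(U)\ge L^{-1}\,t\sin\theta_i\cos^{2s}\theta_i .
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_i$ and $\theta'=\theta-t$. Let $(A,B)$ be an optimal coupling of the projections by $U'$, in the rotated basis. The coordinate $A_i$ has the form $v_i^\top X\cos\theta'+N\sin\theta'$, where $N$ is standard Gaussian and independent of $X$ and the other coordinates. The same holds for $B_i$ with $Y$.

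Put $\kappa=\cos\theta/\cos\theta'\le1$. Using one new standard Gaussian $N'$, replace $A_i$ by $\kappa A_i+\sqrt{1-\kappa^2}N'$ and $B_i$ by $\kappa B_i+\sqrt{1-\kappa^2}N'$. The result is a coupling of the projections by $U$. Hence
\[
F(U')-F(U)\ge(1-\kappa^2)\,\EE(A_i-B_i)^2,\qquad 1-\kappa^2\ge\cos\theta'-\cos\theta\ge\tfrac t2\sin\theta .
\]
The Hermite polynomials $H_j$ satisfy
\[
\EE H_j(A_i)-\EE H_j(B_i)=\cos^j(\theta')\big(\EE H_j(v_i^\top X)-\EE H_j(v_i^\top Y)\big).
\]
By Assumption~\ref{ass:visible} and compactness, this is at least $L^{-1}\cos^s\theta$ in absolute value for some $j\le s$. The moments of $A_i$ and $B_i$ up to order $2s$ are $O(1)$. By the Cauchy--Schwarz inequality, the left-hand side is therefore $O((\EE(A_i-B_i)^2)^{1/2})$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\delta\in(0,1)$ and $n\ge(Ld/\delta)^{14k}$. With probability at least $1-p/2$,
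\begin{equation}\label{eq:event}
\sup_U|f(U)-F(U)|\le\delta\qquad\text{and}\qquad\sup_{\pi\in\Pi}\|V_\pi\|=O(1).
\end{equation}
\end{lemma}
\begin{proof}
We have $\int\|x\|^4d\mu_\star=O(d^2)$. By Markov's inequality, the following three bounds hold together with probability at least $1-p/4$. First, $\int\|x\|^4d\mu=O(d^2)$. Second, the second-moment matrices of $\mu$ and $\mu_\star$ differ by $O(d/\sqrt n)$ in Frobenius norm. Third, $|\mu(S)-\mu_\star(S)|=O(\sqrt{d/n})$ for all intersections $S$ of $2k$ halfspaces. For the third bound we use that this class has VC dimension $O(d)$, and that the expected uniform deviation over a class of VC dimension $v$ is $O(\sqrt{v/n})$~\citep[Theorem~8.3.23]{Ver18}. The same bounds hold for $\nu$. The second one controls $V_\pi$, because $z_{ij}z_{ij}^\top\preceq2x_ix_i^\top+2y_jy_j^\top$.

For $h\le1\le R$, cover $[-R,R]^k$ by $O((R/h)^k)$ disjoint cubes of side $h$. For every $U$, the projections of $\mu$ and $\mu_\star$ can be coupled so that they fall in the same cube, except with probability
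\[
q=O\big((R/h)^k\sqrt{d/n}+R^{-2}\big).
\]
By the fourth-moment bounds, their squared Wasserstein distance is at most $kh^2+O(d\sqrt q)$. Take $R=d/h^2$ and $n\ge(d/h)^{14k}\ge d(R/h)^{2k}R^4$. The distance is then $O(h)$. Since $F=O(1)$, the triangle inequality gives $|f-F|=O(h)$. It remains to take $h=\delta/L$.
\end{proof}

Closeness of the values suffices to control the search direction for every nearly optimal plan. No stability of optimal plans is needed.

\begin{lemma}\label{lem:drift}
Suppose that Eq.~\eqref{eq:event} holds, and that $\pi\in\Pi$ satisfies $\langle P,V_\pi\rangle\le f(U)+\delta$. Then, for all $i\le\ell$,
\[
(u_i^\top V_\pi u_i')\sin\theta_i\ \ge\ L^{-1}\sin^2\theta_i\cos^{2s}\theta_i-L\sqrt\delta .
\]
\end{lemma}
\begin{proof}
If $\theta_i<2\sqrt\delta$, this follows from $\|V_\pi\|=O(1)$. Otherwise, let $U'$ be as in Lemma~\ref{lem:mono} with $t=\sqrt\delta$. The plan $\pi$ is feasible at $U'$, so
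\[
2t\,u_i^\top V_\pi u_i'+O(t^2)=\langle U'U'^\top-P,V_\pi\rangle\ge f(U')-f(U)-\delta\ge L^{-1}t\sin\theta_i\cos^{2s}\theta_i-3\delta .
\]
Multiplying by $\sin\theta_i/(2t)$ proves the claim.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:spike}
Under Assumption~\ref{ass:visible}, there is a constant $K$, depending only on $X,Y,k,s,p$, with the following property. Let $\epsilon\in(0,1)$, put $\rho=Kd/\epsilon$, and let
\[
n\ge\rho^{28k(s+5)},\qquad 0<\gamma\le\rho^{-s-6},\qquad\delta=\rho^{-2s-9}.
\]
Run Eq.~\eqref{eq:rgas} from a uniformly random $U_0$, with any plans $\pi_t\in\Pi$ such that $\langle U_tU_t^\top,V_{\pi_t}\rangle\le f(U_t)+\delta$. With probability at least $1-p$, the following holds for all $t\ge\rho^{s+1}/\gamma$. Every principal angle between $E_\star$ and the span of $U_t$ is at most $\epsilon$, and
\[
f(U_t)\ge\PCal_k^2-\epsilon,\qquad|f(U_t)-\WCal_2^2(X,Y)|\le\epsilon .
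\]
\end{theorem}
\begin{proof}
For large $K$, Lemma~\ref{lem:sample} applies, and we work on the event in Eq.~\eqref{eq:event}. Let $Q$ be the compression of $P$ to $E_\star$, so that $Qv_i=v_i\cos^2\theta_i$. We use the potential
\[
\Phi=\trac(Q^{-1})-\ell=\sum_{i\le\ell}\tan^2\theta_i .
\]
It satisfies $\|Q^{-1}\|\le1+\Phi$, so it prevents the iterates from losing one direction of the spike while finding another.

The initial subspace is the span of a standard Gaussian $d\times k$ matrix $N$. If $N_\star$ is its $\ell\times k$ block in $E_\star$, then $Q_0\succeq N_\star N_\star^\top/\|N\|_F^2$. The block $N_\star$ has full row rank almost surely, and its law does not depend on $d$. Thus $\Phi_0\le Ld$ with probability at least $1-p/2$.

Consider a step at which $1+\Phi_t\le\rho$, and write $V=V_{\pi_t}$. In operator norm, Eq.~\eqref{eq:rgas} gives
\[
P_{t+1}-P_t=2\gamma\big((I-P_t)VP_t+P_tV(I-P_t)\big)+O(\gamma^2).
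\]
In the principal vectors at time $t$, we have $P_tv_i=u_i\cos\theta_i$ and $(I-P_t)v_i=u_i'\sin\theta_i$. Therefore
\[
v_i^\top(Q_{t+1}-Q_t)v_i=4\gamma(u_i^\top Vu_i')\sin\theta_i\cos\theta_i+O(\gamma^2).
\]
Also $\|Q_{t+1}-Q_t\|=O(\gamma)\le1/(2\rho)$. We expand the inverse, and then use Lemma~\ref{lem:drift} and $\cos^2\theta_i\ge1/\rho$:
\begin{align*}
\Phi_{t+1}-\Phi_t&=-4\gamma\sum_{i\le\ell}\frac{(u_i^\top Vu_i')\sin\theta_i}{\cos^3\theta_i}+O(\gamma^2\rho^3)\\
&\le-L^{-1}\gamma\rho^{-s}\Phi_t+O\big(\gamma\sqrt\delta\,\rho^{3/2}+\gamma^2\rho^3\big)\\
&\le-L^{-1}\gamma\rho^{-s}\big(\Phi_t-O(\rho^{-3})\big).
\end{align*}
For large $K$, induction shows that the condition $1+\Phi_t\le\rho$ persists and that
\[
\Phi_t\le(1-L^{-1}\gamma\rho^{-s})^t\,\Phi_0+O(\rho^{-3}).
\]
For $t\ge\rho^{s+1}/\gamma$ this is at most $\rho^{-2}$, so all angles are at most $1/\rho$.

Setting the angles to zero moves each projected random vector by $O(1/\rho)$ in $L^2$. Hence $F(U_t)\ge\WCal_2^2(X,Y)-O(1/\rho)$. By Eq.~\eqref{eq:event},
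\[
\WCal_2^2(X,Y)-O(1/\rho)-\delta\ \le\ f(U_t)\ \le\ \PCal_k^2\ \le\ \WCal_2^2(X,Y)+\delta ,
\]
which proves the theorem for large $K$.
\end{proof}

The Sinkhorn iteration followed by rounding produces the required plans in time polynomial in $n$, $\Cn$ and $1/\delta$~\citep{AWR17}. With the smallest $n$ and the largest $\gamma$ allowed, Theorem~\ref{thm:spike} thus covers RGAS with inexact inner solves and a running time polynomial in $d/\epsilon$. The relaxation behaves differently on the same samples.

\begin{proposition}\label{prop:blind}
Let $X$ and $Y$ be bounded and centered, with identity covariance. If $d\to\infty$, $n/d^2\to\infty$ and $\log n=o(d)$, then $\SCal_k^2\to2k$ in probability.
\end{proposition}
\begin{proof}
The empirical means tend to $0$, and the empirical second-moment matrices are within $o(1)$ of $I_d$ in Frobenius norm. So the product plan gives $\SCal_k^2\le2k+o(1)$. On the other hand, every plan satisfies
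\[
\Lambda_k(V_\pi)\ge\frac kd\,\trac(V_\pi)\ge\frac kd\min_{ij}\|z_{ij}\|^2 .
\]
Each $\|z_{ij}\|^2$ is at least twice a $\chi^2_{d-\ell}$ variable. A union bound over the $n^2=e^{o(d)}$ pairs shows that the minimum is at least $2d(1-o(1))$.
\end{proof}

\begin{remark}
For example, let $\ell=1$, let $X$ be uniform on $\{\pm1\}$, and let $Y$ be uniform on $[-\sqrt3,\sqrt3]$, so that $s=4$. With polynomially many samples, RGAS returns $\WCal_2^2(X,Y)=2-\sqrt3$ up to $\epsilon$. The exact value of the relaxation tends to $2k$, as it would if both samples came from the same law.
\end{remark}

\section{Conclusion}
Riemannian optimization computes the PRW distance globally, up to $\epsilon$, on arbitrary data once $k$ is of order $\Cn^2\log(n)/\epsilon^2$. For $n\ge4k^2$, this is exactly the order at which the entropic objective loses its $\epsilon$-suboptimal local maxima. On spiked data, RGAS succeeds already at the dimension of the spike, where the convex relaxation can fail. Our finite-time bound for arbitrary data uses a curvature step, and we do not know a polynomial bound there for unmodified RGAS. The exponents in Theorem~\ref{thm:spike} are not optimized, and its proof uses isotropic Gaussian noise. The sharp sample complexity and the treatment of other noise distributions remain open.

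\end{document}
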